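# The condition-number exponent of fixed-step randomized Hamiltonian Monte Carlo is 5/6

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian Monte Carlo with a random number of leapfrog steps samples Gaussians at a cost proportional to the square root of the condition number $\kappa$. For general strongly convex potentials with a Lipschitz gradient, the exponent of $\kappa$ was only known to lie between $2/3$ and $1$. We show that it is $5/6$. More precisely, for the Metropolis-adjusted method with a fixed step size and an arbitrary law for the number of steps, the minimax number of gradient evaluations from a warm start is $\kappa^{5/6}d^{1/3}$ up to logarithms, in all dimensions $C\log^2\kappa\le d\le\sqrt\kappa$. For the lower bound, we treat a leapfrog trajectory as a HénonNet with shared weights and design its potential so that it gains energy in every layer. For the upper bound, we use a dimension-free velocity averaging estimate. We also show that no finite number of bounded derivatives restores the square-root rate.

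## 1 Introduction

Sampling from a density proportional to $e^{-V}$ is a basic task in Bayesian machine learning, and Hamiltonian Monte Carlo (HMC) [1] is one of its most widely used tools. The standard benchmark consists of strongly convex potentials on $\mathbb R^d$ with a Lipschitz gradient and condition number $\kappa$. With one leapfrog step per transition, the cost from a warm start is $\kappa\sqrt d$ up to logarithms [2]. No fixed number of steps removes the linear dependence of the relaxation cost on $\kappa$ [3]. Random durations do better: they give the rate $\sqrt\kappa$ for the exact flow [4, 5], and the cost $\sqrt\kappa\,d^{1/4}$ for leapfrog on Gaussians [6]. The authors of [6] suggested that the square root might extend to general log-concave targets.

Bou-Rabee [7] recently proved such a bound with an additional term involving the Lipschitz constant of the Hessian. Without Hessian regularity, he obtained a lower bound of order $\kappa^{2/3}$, up to logarithms, for a family of duration laws in dimension $O(\log\kappa)$. The optimal exponent remained undetermined. The question is specific to HMC, since some event-driven samplers do attain $\sqrt\kappa$; see [8, Section 1.5]. The exponent $5/6$ has appeared before in an upper bound for a different, unadjusted algorithm [9].

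This work determines the exponent. For the minimax cost $\mathcal C(\kappa,d)$ defined in Section 1.2, large $\kappa$ and $C\log^2\kappa\le d\le\sqrt\kappa$, Theorems 3.2 and 3.6 give

$$
c\,\frac{\kappa^{5/6}d^{1/3}}{(\log\kappa)^{2/3}}\ \le\ \mathcal C(\kappa,d)\ \le\ C\,\kappa^{5/6}d^{1/3}\sqrt{\log\kappa}. \tag{1}
$$

The idea for the lower bound comes from the approximation theorem for time-adaptive HénonNets of Janik and Benner [10], which adapts a construction of Turaev [11]. They perturb a Hénon-like map of finite order by potentials localized along a periodic orbit. Each piece then acts only at a chosen moment of the period, and small effects accumulate over many periods. We apply this to leapfrog with a long period. Related ingredients are the roots-of-unity cycles for heavy-ball momentum [12], potentials oscillating at the scale of the step [13, 3], and the combination of one slow coordinate with many fast ones [2, 7].

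For the upper bound, we adapt the commutator approach [15] to velocity averaging [14] so that the constants do not depend on the dimension. We combine it with approximate invariance of the Gibbs measure, as in [16], a corrector of the kind used in hypocoercivity [17, 4], and a weak Poincaré inequality [18].

Sections 1.1 and 1.2 fix the notation and the sampler. Section 2 introduces the hard potentials. We prove the upper bound in Section 3.1 and the lower bound in Section 3.2. Section 4 lists the remaining questions.

### 1.1 Notation

The constants $c,C>0$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute unless stated otherwise. Let $\mathcal F(\kappa,d)$ be the set of $\kappa^{-1}$-strongly convex functions $V:\mathbb R^d\to\mathbb R$ with $1$-Lipschitz gradient and minimum $0$. For $z=(q,p)$ we set

$$
H(z)=V(q)+\tfrac12|p|^2,\qquad R=|\nabla H|,\qquad \pi\propto e^{-V},\qquad \mu\propto e^{-H}.
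$$

We identify these probability measures with their densities. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, with Euclidean and Frobenius norms for vectors and matrices. Functions of $q$ are also regarded as functions of $z$. Smoothness, convexity and integration by parts give

$$
R^2\le 2H,\qquad \mathbb E_\mu R^2\le 2d,\qquad \mathbb E_\mu H\le 3d/2 .
$$

### 1.2 Hamiltonian Monte Carlo

We write $\Phi_t$ for the Hamiltonian flow of $H$. The leapfrog map $\psi=\psi_h:(q,p)\mapsto(q',p')$ is

$$
q'=q+hp-\tfrac{h^2}2\nabla V(q),\qquad p'=p-\tfrac h2\big(\nabla V(q)+\nabla V(q')\big).
$$

It is a volume-preserving bijection.

Fix $h>0$ and a law $\nu$ on $\mathbb N_0$. One transition from $q$ draws $p\sim\mathcal N(0,I)$ and $N\sim\nu$ independently. It moves to the position of $\psi^Nz$ with probability $\min\{1,e^{H(z)-H(\psi^Nz)}\}$ and stays at $q$ otherwise. The resulting kernel $P$ is reversible with respect to $\pi$, and a transition costs $N$ gradient evaluations.

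Let $t_{\rm mix}$ be the least $t$ such that $\mathrm{TV}(\rho P^t,\pi)\le1/4$ for all initial laws $\rho\le2\pi$. We define

$$
\mathcal C(\kappa,d)=\inf_{h,\nu}\ \sup_{V\in\mathcal F(\kappa,d)}\ t_{\rm mix}\,\mathbb E_\nu N ,
$$

where $\nu(0)<1$. As in [7], the step size is chosen before the target.

## 2 Leapfrog trajectories as HénonNets

### 2.1 Hénon-like maps of finite order

Consecutive leapfrog positions satisfy

$$
(q_{k+1},q_k)=(\nabla U(q_k)-q_{k-1},\,q_k),\qquad U(q)=|q|^2-h^2V(q).
$$

This is the map from which HénonNets [19] are built. For an integer $K\ge4$, put

$$
\theta=2\pi/K,\qquad \eta=2\sin(\theta/2),\qquad \lambda=2\pi/\eta .
$$

If $V=|q|^2/2$ and $h=\eta$, the map has order $K$. After a small perturbation of $V$, a group of $K$ steps is therefore a layer close to the identity. For $K=4$, it is the layer of [10] with zero bias.

### 2.2 Resonant potentials

Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ within distance $1/20$ of $(1,1)$ and vanishes beyond distance $1/10$.

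**Definition 2.1 (Resonant block).** For an amplitude $\gamma>0$, let

$$
F_\gamma(x,y)=\tfrac12(x^2+y^2)+W(x,y),\qquad W(x,y)=\gamma\eta^2\chi(x,y)\cos(\lambda x).
$$

Since $\nabla^2W=O(\gamma)$, we have $\frac12I\preceq\nabla^2F_\gamma\preceq\frac32I$ for small $\gamma$.

The orbit $\sqrt2(\sin s,\cos s)$ crosses the support of $\chi$ once per period. There, its $x$-coordinate advances by about one wavelength of the cosine per step, so successive kicks add up. The localization excludes other crossings, which could cancel this effect.

**Definition 2.2 (Resonant target).** Given $h\le4$, an integer $K_0$ and $\bar\gamma>0$, let

$$
K=\max\{K_0,\lceil4\pi/h\rceil\},\qquad J=\lceil\log_2\kappa\rceil,\qquad m=\Big\lfloor\frac{d-1}{2J+2}\Big\rfloor .
$$

The resonant target is the sum of the following potentials on disjoint sets of coordinates:

- $(q^{(1)})^2/(2\kappa)$ on the first coordinate;
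- $m$ copies of $F_{2^{-j}\bar\gamma}(\frac\eta h\,\cdot)$ for each $j=0,\dots,J$;
- $(q^{(i)})^2/2$ on each remaining coordinate.

For fixed $K_0$ we have $c\le\eta/h\le1/2$. Hence this potential lies in $\mathcal F(\kappa,d)$ if $\bar\gamma$ is small and $\kappa$ is large. After rescaling positions by $\eta/h$, leapfrog with step $h$ acts on each block as leapfrog with step $\eta$ for the corresponding $F_\gamma$.

## 3 Theory of randomized HMC

### 3.1 Mixing capabilities

We first state two known results that the proof uses.

**Theorem 3.1 ([20], [21]).** *Let $e^{-U}$ be a probability density with $U$ smooth and convex. Put $L_U=-\Delta+\nabla U\cdot\nabla$, and take norms in $L^2(e^{-U})$.*

*(a) For $w\in C_c^\infty$, Bochner's identity $\|L_Uw\|^2=\|\nabla^2w\|^2+\langle\nabla w,\nabla^2U\,\nabla w\rangle$ holds. The functions $L_Uw$ are dense among the square-integrable functions of mean zero.*

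*(b) For $w\in H^1(e^{-U})$ there is $G\ge0$ with $\|G\|\lesssim\|\nabla w\|$ such that, for $z,z'$ outside a null set,*

$$
|w(z)-w(z')|\le|z-z'|\,\big(G(z)+G(z')\big).
$$

Part (b) is the nonnegative curvature case of the estimate in [21], and its constant is dimension-free. One takes for $G$ a multiple of

$$
\Big(\sup_te^{-tL_U}|\nabla w|^{3/2}\Big)^{2/3}+\sup_t\big|e^{-tL_U}L_U^{1/2}w\big|,
$$

whose norm is controlled by the maximal theorem for symmetric Markov semigroups.

**Theorem 3.2 (Mixing theorem).** *There are $c_0,c_1>0$ with the following property. For $\kappa,d,M\ge1$ and $\varepsilon\in(0,1)$, set*

$$
\delta=c_1\frac{\varepsilon^2}{M^2},\qquad h=\frac{c_0\delta^2}{(\kappa d)^{1/3}+\kappa^{1/4}\sqrt{d\log(2\kappa d)}},\qquad n=\Big\lceil\frac{6\sqrt\kappa}h\Big\rceil .
$$

*Let $\nu(0)=1/2$ and $\nu(k)=1/(2n)$ for $1\le k\le n$. Then $\mathrm{TV}(\rho P^t,\pi)\le\varepsilon$ for all $V\in\mathcal F(\kappa,d)$, $\rho\le M\pi$ and $t\ge C\log(2M/\varepsilon)$. In particular,*

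$$
\mathcal C(\kappa,d)\lesssim\kappa^{5/6}d^{1/3}+\kappa^{3/4}\sqrt{d\log(2\kappa d)} .
$$

Until the last step of the proof, we assume that $V$ is smooth with bounded derivatives of all orders at least two. Of these bounds, only $\kappa^{-1}I\preceq A:=\nabla^2V\preceq I$ enters the estimates.

#### 3.1.1 Velocity averaging

The flow acts unitarily on complex $L^2(\mu)$, with generator

$$
X=p\cdot\nabla_q-\nabla V\cdot\nabla_p=B-B^*,\qquad B=\sum_i\partial_{p_i}^*\partial_{q_i}.
$$

Let $\sigma_F$ be the spectral measure of $F$ for $-iX$. We expand $u=\sum_{j\ge0}u_j$ by Hermite degree in $p$. The operator $B$ raises the degree by one, and $\|\nabla_pu_j\|^2=j\|u_j\|^2$.

The relations $[\partial_{p_i},\partial_{p_l}^*]=\delta_{il}$ and $[\partial_{q_i},\partial_{q_l}^*]=A_{il}$ give

$$
\|Bu_j\|^2=D_j+S_j,\qquad\|B^*u_j\|^2=T_j+S_j, \tag{2}
$$

where

$$
D_j=\|\nabla_qu_j\|^2,\qquad T_j=\langle\nabla_pu_j,A\nabla_pu_j\rangle\le j\|u_j\|^2,
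$$

$$
S_j=\sum_{i,l}\langle\partial_{p_l}\partial_{q_i}u_j,\partial_{p_i}\partial_{q_l}u_j\rangle\le jD_j .
$$

Put $\|u\|_s=\|(1+L_H)^{s/2}u\|$, so that $\|u\|_1^2=\|u\|^2+\|\nabla u\|^2$. The operator $L_H$ preserves the degree. On functions of degree at most $4$,

$$
\|Xu\|_s\lesssim\|u\|_{s+1}\qquad(s=-1,0,1). \tag{3}
$$

The case $s=0$ follows from (2) for any bounded degree, and $s=-1$ follows by duality. The case $s=1$ follows from Bochner's identity and

$$
\nabla_qXu=X\nabla_qu-A\nabla_pu,\qquad\nabla_pXu=X\nabla_pu+\nabla_qu . \tag{4}
$$

**Lemma 3.3.** *If $F\in H^1(\mu)$ has degree at most $3$, then for every $\omega\in\mathbb R$,*

$$
\sigma_F([\omega-1,\omega+1])\lesssim\|F\|_{-1}^{3/2}\|F\|_1^{1/2}.
$$

*Proof.* By density, we may assume that the coefficients of $F$, as a polynomial in $p$, lie in $C_c^\infty$. Let

$$
u=(3+i\omega-X)^{-1}F=\int_0^\infty e^{-(3+i\omega)t}F\circ\Phi_t\,dt .
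$$

The left side of the claim is at most $10\|u\|^2$. The first two derivatives of $\Phi_t$ grow at most like $e^{2t}$, so $u\in H^2(\mu)$. In particular, the series below converge absolutely.

Put $Y=\|u_0+\dots+u_4\|_1$. Testing the resolvent equation against $u$, and its gradient against $\nabla u$, we obtain from (4) and the skew-adjointness of $X$ that

$$
3\|u\|^2=\operatorname{Re}\langle F,u\rangle,\qquad3\|\nabla u\|^2\le\|\nabla u\|^2+\operatorname{Re}\langle\nabla F,\nabla u\rangle .
$$

Only low degrees of $u$ contribute to the inner products. Hence

$$
\|u\|^2\lesssim\|F\|_{-1}Y,\qquad\|u\|_1^2\lesssim\|F\|_1Y . \tag{5}
$$

To bound $Y$, let $a_j=(j+3)^{-1/2}$ and $b_j=(a_{j-1}+a_j)/2$, and define the Hermitian form

$$
\mathcal M(f,u)=\sum_{j\ge0}a_j\big(\langle Bf_j,u_{j+1}\rangle+\langle f_{j+1},Bu_j\rangle\big).
$$

By (2), we have $|\mathcal M(u,u)|\le2\|u\|\|u\|_1$ and $|\mathcal M(F,u)|\lesssim\|F\|Y$. Since $\mathcal M(u,u)$ is real,

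$$
\operatorname{Re}\mathcal M(Xu,u)=3\mathcal M(u,u)-\operatorname{Re}\mathcal M(F,u)\lesssim\|u\|\|u\|_1+\|F\|Y . \tag{6}
$$

For a lower bound, write $(Xu)_j=\alpha_j-\beta_j$ with $\alpha_j=Bu_{j-1}$, $\alpha_0=0$ and $\beta_j=B^*u_{j+1}$. Then

$$
\begin{aligned}
\operatorname{Re}\mathcal M(Xu,u)&=\sum_j\operatorname{Re}\langle\alpha_j-\beta_j,\ a_{j-1}\alpha_j+a_j\beta_j\rangle\\
&=\sum_j\Big[b_j\big(\|\alpha_j\|^2-\|\beta_j\|^2\big)+\tfrac12(a_{j-1}-a_j)\|\alpha_j-\beta_j\|^2\Big]\\
&\ge\sum_j\big[b_{j+1}(D_j+S_j)-b_{j-1}(T_j+S_j)\big]\\
&\ge\sum_j\big[(j+1)b_{j+1}-jb_{j-1}\big]D_j-\sum_j\sqrt j\,\|u_j\|^2 .
\end{aligned}
$$

Every coefficient of $D_j$ is positive. Indeed, $(j+1)a_{l+2}>ja_l$ is equivalent to $(2j+1)(l+3)>2j^2$, which holds for $l\ge j-2$. The last sum is at most $\|u\|\|\nabla_pu\|$.

Keeping only $D_0,\dots,D_4$, and using (6), (5) and $\|F\|^2\le\|F\|_{-1}\|F\|_1$, we get

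$$
Y^2\lesssim\|u\|\|u\|_1+\|F\|Y\lesssim\big(\|F\|_{-1}\|F\|_1\big)^{1/2}\,Y .
$$

Inserting this bound on $Y$ into (5) proves the lemma. ∎

#### 3.1.2 The energy error

Define the error of the trapezoidal rule along the exact flow by

$$
Q_kF=\frac h2\sum_{j<k}\big(F\circ\Phi_{jh}+F\circ\Phi_{(j+1)h}\big)-\int_0^{kh}F\circ\Phi_t\,dt ,
$$

and let $g=p\cdot\nabla V$.

**Lemma 3.4.** *For $k\ge1$ with $kh\le1$,*

$$
\|Q_kg\|+\|\psi^k-\Phi_{kh}\|\lesssim h^2\sqrt{kd},\qquad\|\nabla Q_kg\|\lesssim h\sqrt{kd}. \tag{7}
$$

*Moreover, pointwise,*

$$
H\circ\psi-H=-Q_1g+O(h^3R^2)=O(h^2R^2). \tag{8}
$$

*Proof.* Let $F\in L^2(\mu)$ have degree at most $2$. Let $F^{(l)}$ be its spectral projection for $(1+L_H)^{1/2}$ onto $[2^l,2^{l+1})$. For $j\ge1$, let $m_j$ be the supremum of $\sigma_F(I)$ over intervals $I=[\omega-1,\omega+1]$ with $2^j\le|\omega|\le2^{j+1}$.

For such $I$, Lemma 3.3 and (3) give

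$$
\sigma_{F^{(l)}}(I)\lesssim2^{-l}\|F^{(l)}\|^2,\qquad\sigma_{F^{(l)}}(I)\lesssim2^{-2j}\sigma_{XF^{(l)}}(I)\lesssim2^{l-2j}\|F^{(l)}\|^2 .
$$

Thus $(2^jm_j)^{1/2}\lesssim\sum_l2^{-|j-l|/2}\|F^{(l)}\|$. Young's inequality yields

$$
\sum_j2^jm_j\lesssim\|F\|^2 . \tag{9}
$$

With $\vartheta=h\omega$, the spectral multiplier of $Q_k$ is

$$
h\Big(\frac{1+e^{i\vartheta}}2-\frac{e^{i\vartheta}-1}{i\vartheta}\Big)\sum_{j<k}e^{ij\vartheta}.
$$

Its squared modulus is at most $Ch^2\min\{1,\vartheta^2\}\Lambda(\vartheta)$, where

$$
\Lambda(\vartheta)=\min\{1,\vartheta^2\}\,\min\{k^2,\operatorname{dist}(\vartheta,2\pi\mathbb Z)^{-2}\}.
$$

We have $\Lambda(h\omega)\le1$ for $|\omega|\le2$. Elsewhere, $\Lambda(h\omega)$ varies by a bounded factor on unit intervals, because $kh\le1$. Its mean over any interval centered at zero is $O(k)$. So (9) gives $\int\Lambda(h\omega)\,d\sigma_F\lesssim k\|F\|^2$.

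Applying this to $F$ and to $XF$, we obtain, for $F$ of degree at most $1$,

$$
\|Q_kF\|\lesssim h\sqrt k\,\|F\|,\qquad\|Q_kF\|\lesssim h^2\sqrt k\,\|F\|_1 .
$$

Since $\|\nabla V\|_1^2+\|g\|_1^2\le5d$, it follows that

$$
\|Q_k\nabla V\|+\|Q_kg\|\lesssim h^2\sqrt{kd},\qquad\|Q_k\nabla g\|\lesssim h\sqrt{kd}. \tag{10}
$$

Next, $R\circ\Phi_t\le e^tR$, and the integral form of Hamilton's equations gives

$$
\psi-\Phi_h=-(0,Q_1\nabla V)+O(h^3R),\qquad Q_1\nabla V=O(h^2R). \tag{11}
$$

The map $\psi-\mathrm{id}$ is $O(h)$-Lipschitz. Hence $E_k=\psi^k-\Phi_{kh}$ satisfies

$$
|E_k|\lesssim h\sum_{j<k}|E_j|+|Q_k\nabla V|+kh^3R .
$$

Gronwall's lemma and (10) give the bound on $\|E_k\|$.

We have $\nabla(g\circ\Phi_t)=D\Phi_t^T(\nabla g)\circ\Phi_t$ and $|\nabla g|\le R$. For $t\le1$, both $D\Phi_t$ and its time derivative have bounded operator norm. Freezing $D\Phi_t$ on each step and summing by parts yields

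$$
|\nabla Q_kg|\lesssim|Q_k\nabla g|+h\sum_{j<k}|Q_j\nabla g|+kh^2R .
$$

Together with (10), this completes (7).

Finally, (11) and $H\circ\Phi_h=H$ imply $H\circ\psi-H=-p\cdot Q_1\nabla V+O(h^3R^2)$. Along the exact flow,

$$
(p(s)-p)\cdot\nabla V(q(s))=-s|\nabla V(q)|^2+O(s^2R^2).
$$

The trapezoidal rule is exact on the linear term. Hence $Q_1g=p\cdot Q_1\nabla V+O(h^3R^2)$, which proves (8). ∎

We now use the parameters of Theorem 3.2 and put $T=nh\in[6\sqrt\kappa,7\sqrt\kappa]$. Let $z_0\sim\mu$, $z_k=\psi^kz_0$, and $Z_{kh+s}=\psi_s(z_k)$ for $0\le s\le h$.

**Lemma 3.5.** *If $c_0$ is small enough, then for every $\delta\in(0,1]$ there is an event $\Omega$ of probability at least $1-\delta$ on which*

$$
|H(Z_t)-H(Z_0)|\le\delta,\qquad hR(Z_t)\le\delta\qquad(0\le t\le T).
$$

*Proof.* The event $\Omega_0=\{H(z_0)\le3d/\delta\}$ has probability at least $1-\delta/2$. Let $\tau$ be the first $k$ with $|H(z_k)-H(z_0)|>\delta/2$. On $\Omega_0$ and before $\tau$, we have $h^2R^2\lesssim c_0^2\delta^3$. By (8), applied with steps $s\le h$, both asserted inequalities therefore hold up to time $\tau h$. We take $\Omega=\Omega_0\cap\{\tau>n\}$.

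By volume preservation, the law of $z_a$ restricted to $\Omega_0\cap\{a\le\tau\}$ is at most $e\mu$.

For a power of two $\ell\le1/h$, put $\Gamma_\ell=(Q_\ell g)\circ\psi^\ell-(Q_\ell g)\circ\Phi_{\ell h}$. Then

$$
Q_\ell g(z_a)+Q_\ell g(z_{a+\ell})=Q_{2\ell}g(z_a)+\Gamma_\ell(z_a). \tag{12}
$$

Apply Theorem 3.1(b) to $Q_\ell g$. Almost surely,

$$
|\Gamma_\ell(z_a)|\le|E_\ell(z_a)|\,\big(G(z_{a+\ell})+G(\Phi_{\ell h}z_a)\big).
$$

The density bound, Cauchy–Schwarz and (7) give

$$
\mathbb E\big[\mathbf 1_{\Omega_0\cap\{a+\ell\le\tau\}}|\Gamma_\ell(z_a)|\big]\lesssim\ell h^3d . \tag{13}
$$

Let $\ell_*$ be the largest power of two not exceeding $1/h$, and let $k=\min\{\tau,n\}$. Partition $[0,k)$ into aligned dyadic blocks of length $\ell_*$, followed by at most one block of each smaller length. Sum (8) and merge the terms within each block using (12). This gives

$$
\begin{aligned}
|H(z_k)-H(z_0)|\lesssim{}&\sum_{\ell_*\mid a,\ a<k}|Q_{\ell_*}g(z_a)|+\sum_\ell\Big(\sum_{\ell\mid a,\ a<k}|Q_\ell g(z_a)|^2\Big)^{1/2}\\
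&+\sum_\ell\ \sum_{\ell\mid a,\ a+\ell\le k}|\Gamma_\ell(z_a)|+h^3\sum_{a<k}R(z_a)^2 ,
\end{aligned}
$$

where $\ell$ runs over the powers of two below $\ell_*$. By (7) and (13), the expectation on $\Omega_0$ is at most a constant times

$$
T\sqrt d\,h^{3/2}+\sqrt{Td}\,h^{3/2}\log(2/h)+Tdh^2\log(2/h).
$$

The first term is $O(c_0^{3/2}\delta^3)$. The third is $O(c_0^2\delta^4\log(2/(c_0\delta)))$. The square of the second equals the third times $h\log(2/h)\lesssim\sqrt{c_0}\,\delta$. So the total is $O(c_0\delta^2)$.

For small $c_0$, Markov's inequality now gives $\mathbb P(\Omega_0\cap\{\tau\le n\})\le\delta/2$. ∎

#### 3.1.3 Proof of Theorem 3.2

By Lemma 3.5 and volume preservation, the law of $Z_t$ restricted to $\Omega$ has a $\mu$-density $f_t\le e^\delta$ of mass at least $1-\delta$. Thus

$$
\mathbb E_\mu|f_t-1|+\|f_t-1\|^2\lesssim\delta . \tag{14}
$$

Let $u=u(q)$ have mean zero and satisfy $|u|\le1$. Define

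$$
D(t)^2=\mathbb E\big[\mathbf 1_\Omega\,(u(Z_t)-u(Z_0))^2\big].
$$

*Step 1: a corrector.* Let $w\in C_c^\infty(\mathbb R^d)$ satisfy $\|L_Vw\|=1$, and put $\Theta=|\nabla^2w|+|A\nabla w|$. The average of $X^2w=\nabla^2w[p,p]-\nabla V\cdot\nabla w$ over $p$ is $-L_Vw$. Bochner's identity gives

$$
\|Xw\|\le\sqrt\kappa,\qquad\|X^2w\|\le\sqrt3,\qquad\|\Theta\|\le2 .
$$

Fix $z$ with $hR(z)\le1$ and write $\psi_s(z)=(q_s,p_s)$. Put $b(s)=(\nabla V(q_s)-\nabla V(q))\cdot\nabla w(q_s)$. Since $p_s=\dot q_s-\frac s2(\nabla V(q_s)-\nabla V(q))$, we have

$$
Xw(\psi_sz)=\dot q_s\cdot\nabla w(q_s)-\tfrac s2b(s),
$$

$$
\tfrac d{ds}\big[\dot q_s\cdot\nabla w(q_s)\big]=X^2w(\psi_sz)+b(s)+O\big(h^2R(z)^2\Theta(q_s)\big).
$$

Also $b(0)=0$ and $|b'(s)|\lesssim R(z)\Theta(q_s)$. Therefore

$$
Xw(\psi z)-Xw(z)=\int_0^hX^2w(\psi_sz)\,ds+O\Big(hR(z)\int_0^h\Theta(q_s)\,ds\Big).
$$

Sum this identity along the trajectory, multiply by $\mathbf 1_\Omega u(Z_0)$, and take expectations. The left side has modulus at most $3\sqrt\kappa\|u\|\le T\|u\|/2$. The remainder is $O(T\delta)$. By (14),

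$$
\mathbb E\big[\mathbf 1_\Omega\,u(Z_0)X^2w(Z_t)\big]=-\langle u,L_Vw\rangle+O\big(D(t)+\sqrt\delta\big).
$$

Taking the supremum over $w$ and using Theorem 3.1(a), we find

$$
\|u\|^2\lesssim\frac1T\int_0^TD(t)^2\,dt+\delta . \tag{15}
$$

*Step 2: restriction to the time grid.* Let $I(s)=\mathbb E_\mu(u\circ\psi_s-u)^2$ for $s\le h$. The position of $\psi_sz$ is an Euler step of length $s^2/2$ for the stationary diffusion $dY=-\nabla V(Y)\,dt+\sqrt2\,dB$.

By Girsanov's theorem, the relative entropy of the diffusion with respect to its Euler interpolation is

$$
\frac14\int_0^{s^2/2}\mathbb E|\nabla V(Y_t)-\nabla V(Y_0)|^2\,dt\lesssim h^4d .
$$

Pinsker's inequality gives $I(s)=2\langle u,(1-e^{-s^2L_V/2})u\rangle+O(\delta)$. The main term increases with $s$, so $I(s)\le I(h)+O(\delta)$.

Using (14), we obtain for $t\in[kh,(k+1)h]$ that

$$
D(t)^2\lesssim D(kh)^2+I(h)+\delta\lesssim D(kh)^2+D((k+1)h)^2+\delta .
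$$

On $\Omega$, every proposal $z_k$ is accepted with probability at least $1/e$. Hence $\frac1n\sum_{k\le n}D(kh)^2\lesssim\langle u,(1-P)u\rangle$. With (15) and rescaling, we conclude that every bounded $u$ satisfies

$$
\operatorname{Var}_\pi u\lesssim\langle u,(1-P)u\rangle+\delta\|u\|_\infty^2 . \tag{16}
$$

*Step 3: conclusion.* For general $V\in\mathcal F(\kappa,d)$, symmetric mollification preserves the curvature bounds and approximates $V$ and $\nabla V$ uniformly. By dominated convergence, (16) passes to the limit for bounded continuous $u$. It extends to bounded measurable $u$ by approximation in $L^2(\pi)$.

Put $u_t=M^{-1}(d(\rho P^t)/d\pi-1)$, so that $|u_t|\le1$ and $u_{t+1}=Pu_t$. Since $\nu(0)=1/2$, we have $0\preceq P\preceq I$. Thus (16) gives

$$
\|u_{t+1}\|^2\le\langle u_t,Pu_t\rangle\le(1-c)\|u_t\|^2+C\delta .
$$

Therefore $\mathrm{TV}(\rho P^t,\pi)^2\le M^2((1-c)^t+C\delta)$, which proves the theorem for small $c_1$. ∎

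### 3.2 Limitations

The proof above allows an energy drift of order $h^{3/2}$ per unit time. We now show that such a drift occurs and persists.

**Theorem 3.6 (Lower bound).** *Let $\kappa\ge C$ and $d\ge C\log^2\kappa$. For every $h>0$ there is a smooth $V\in\mathcal F(\kappa,d)$ such that, for every law $\nu$,*

$$
t_{\rm mix}\,\mathbb E_\nu N\ \ge\ c\min\Big\{\kappa,\ \kappa^{5/6}\Big(\frac d{\log^2\kappa}\Big)^{1/3}\Big\}.
$$

*For each integer $r\ge3$, one can instead choose $V$ whose derivatives of orders $2,\dots,r$ have operator norm at most $1$, and obtain the lower bound $c_r\,\kappa^{\frac12+\frac1{2r-1}}$.*

#### 3.2.1 Energy gain in a resonant block

**Lemma 3.7.** *There are constants $K_0,C_0,\gamma_0,\Delta_0>0$ with the following property. Consider leapfrog with step $\eta$ for $F_\gamma$, where $K\ge K_0$ and $\gamma\le\gamma_0$. Suppose that*

$$
n=\lfloor N/K\rfloor\ge C_0,\qquad C_0\eta^2\le\Delta:=\gamma\eta^{3/2}n\le\Delta_0 .
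$$

*Then $H\circ\psi^N-H\ge\Delta/4$ on a set of $\mu$-measure at least $c$. Consequently,*

$$
\int\sqrt{\mu\cdot(\mu\circ\psi^N)}\,dz\le e^{-c\Delta^2}. \tag{17}
$$

*Proof.* For $\xi=(\zeta,\zeta')\in\mathbb C^2$, let $q(\xi,s)=\operatorname{Im}(\xi e^{is})$, with first component $x(\xi,s)$. Put $s_k=k\theta$. Define $\xi_k$ by requiring that the leapfrog positions satisfy

$$
q_k=(x_k,y_k)=q(\xi_k,s_k),\qquad q_{k+1}=q(\xi_k,s_{k+1}).
$$

The Hénon recursion reads $q_{k+1}-2\cos\theta\,q_k+q_{k-1}=-\eta^2\nabla W(q_k)$. It follows that

$$
\zeta_k-\zeta_{k-1}=\frac{\gamma\eta^3e^{-is_k}}{\sin\theta}\Big(2\pi\chi(q_k)\sin\lambda x_k-\eta\,\partial_x\chi(q_k)\cos\lambda x_k\Big), \tag{18}
$$

and $\zeta_k'-\zeta_{k-1}'=O(\gamma\eta^3)$. The position update gives

$$
\operatorname{Re}(\xi_ke^{is_k})=\frac\eta{\sin\theta}\Big(p_k-\frac\eta2\nabla W(q_k)\Big). \tag{19}
$$

Thus $H(q_k,p_k)=\frac12|\xi_k|^2+O(\eta^2)$ on bounded sets. The Jacobian of $(q_0,p_0)\mapsto\xi_0$ has modulus $(\eta/\sin\theta)^2\asymp1$.

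Let $\beta=\eta/\theta=1+O(\eta^2)$ and $v(\xi,s)=\operatorname{Re}(\zeta e^{is})-\beta$. Let $\mathcal B_\varrho$ be the ball of radius $\varrho$ around $(\sqrt2,i\sqrt2)$, and let $I=\{s:|s-\pi/4|\le0.1\}$. By continuity, we can fix a small $\varrho$ such that, for large $K$ and $\xi\in\mathcal B_{3\varrho}$:

- for $s\in[0,2\pi]$, the point $q(\xi,s)$ lies in $\operatorname{supp}\chi$ only if $|s-\pi/4|<0.09$;
- on $I$, we have $\frac12\le x\le\frac32$ and $|v|\le\frac12$;
- $v$ has exactly one zero $s_*(\zeta)$ in $I$, and $\chi(q(\xi,s_*))=1$.

The zero is simple because $\partial_sv=-x$. Define

$$
\phi(\zeta)=\operatorname{Im}(\zeta e^{is_*})-\beta s_*,\qquad\text{so that}\qquad D\phi(\zeta)[w]=\operatorname{Im}(we^{is_*}).
$$

We first follow one period from $\xi_0\in\mathcal B_{2\varrho}$. By (18), each step changes $\xi_k$ by $O(\gamma\eta^2)$, so $\xi_k$ stays in $\mathcal B_{3\varrho}$.

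Call a smooth function $f(\xi,s)$ *admissible* if it vanishes for $|s-\pi/4|\ge0.09$ and it and each of its derivatives are bounded uniformly in $K$ and $\gamma$. We regard $\chi$ as the admissible function $\chi(q(\xi,s))$. For $l\le K$, set

$$
S_l[f]=\sum_{k=1}^lf(\xi_k,s_k)e^{i\lambda x_k},\qquad S_l^0[f]=\sum_{k=1}^lf(\xi_0,s_k)e^{i\lambda x(\xi_0,s_k)} .
$$

Only finitely many admissible functions occur below, so the constants remain absolute.

*Step 1: size of the sums.* Van der Corput's test [22, Theorem 2.2] states that $|\sum_ke^{2\pi i\varphi(k)}|\lesssim\ell\sqrt b+1/\sqrt b$ if $|\varphi''|\asymp b$ on a summation interval of length $\ell$. Here $\varphi(k)=x(\xi_0,k\theta)/\eta$, $b\asymp\eta$ and $\ell\lesssim1/\eta$. Summation by parts gives $S_l^0[f]=O(\eta^{-1/2})$.

Let $E=\max_{k\le K}|\xi_k-\xi_0|$. Termwise comparison gives $|S_l[f]-S_l^0[f]|\lesssim\eta^{-2}E$. Summing (18), with $f=\chi e^{\pm is}$, we obtain $E\lesssim\gamma\eta^{3/2}+\gamma E$. For small $\gamma_0$, this yields

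$$
E\lesssim\gamma\eta^{3/2},\qquad S_l[f]=S_l^0[f]+O(\gamma\eta^{-1/2})=O(\eta^{-1/2}). \tag{20}
$$

*Step 2: amplitudes that vanish at the resonance.* We claim that, for admissible $f$,

$$
S_K[vf]=O(\eta^{1/2}). \tag{21}
$$

Evaluating at $(\xi_k,s_k)$, we have

$$
\lambda(x_{k+1}-x_k)=2\pi\cos(\theta/2)\,(v+\beta)-\pi\eta x .
$$

Hence $e^{i\lambda x_{k+1}}-e^{i\lambda x_k}=(e^{2\pi iv}-1+\eta f_1)e^{i\lambda x_k}$, where $f_1$ is smooth with uniform bounds.

Because $|v|\le1/2$ on $I$, the function $\tilde f=vf/(e^{2\pi iv}-1)$ is admissible. Its increments along the trajectory are $\theta\,\partial_s\tilde f+O(\eta^2)$. Summation by parts therefore gives

$$
S_K[vf]=-\theta S_K[\partial_s\tilde f]-\eta S_K[f_1\tilde f]+O(\eta),
$$

and (21) follows from (20).

*Step 3: the phase is almost conserved.* We have $D\phi(\zeta)[e^{-is}]=\sin(s_*-s)$. The function $\chi\sin(s_*-s)/v$ is admissible, since the zero of $v$ is simple.

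Expand $\phi(\zeta_k)-\phi(\zeta_{k-1})$ at $\zeta_k$ and sum over the period. The first term of (18) contributes $O(\gamma\eta^2\cdot\eta^{1/2})$ by (21). The second contributes $O(\gamma\eta^3\cdot\eta^{-1/2})$ by (20). The Taylor remainders contribute $O(\gamma^2\eta^3)$. Thus

$$
\lambda\,|\phi(\zeta_K)-\phi(\zeta_0)|\lesssim\gamma\eta^{3/2}. \tag{22}
$$

*Step 4: the gain per period.* The derivative of $|\zeta|^2$ in the direction $e^{-is}$ is $2(v+\beta)$. The same expansion, together with $\zeta_K'-\zeta_0'=O(\gamma\eta^2)$, gives

$$
|\xi_K|^2-|\xi_0|^2=\frac{4\pi\beta\gamma\eta^3}{\sin\theta}\operatorname{Im}S_K[\chi]+O(\gamma\eta^2).
$$

Since $\lambda\beta\theta=2\pi$, Poisson summation yields

$$
S_K^0[\chi]=\frac1\theta\sum_{j\in\mathbb Z}\int_I\chi\,e^{i\lambda(x(\xi_0,s)-(j+1)\beta s)}\,ds .
$$

The derivative of the $j$-th phase is $v-j\beta$. For $j\ne0$, two integrations by parts bound the integral by $O(\lambda^{-2}j^{-2})$. For $j=0$, the only stationary point is $s_*$, with second derivative $-x_*$, where $x_*=x(\xi_0,s_*)$. The stationary phase formula gives

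$$
S_K^0[\chi]=\theta^{-1}\sqrt{\eta/x_*}\;e^{i(\lambda\phi(\zeta_0)-\pi/4)}+O(\eta^{1/2}).
$$

With (20), we arrive at

$$
|\xi_K|^2-|\xi_0|^2=\gamma\eta^{3/2}\Big[\frac{4\pi}{\sqrt{x_*}}\sin\Big(\lambda\phi(\zeta_0)-\frac\pi4\Big)+O(\gamma+\eta^{1/2})\Big]. \tag{23}
$$

*Step 5: iteration.* Consider the initial data with

$$
\xi_0\in\mathcal B_\varrho,\qquad\sin(\lambda\phi(\zeta_0)-\pi/4)\ge3/4 .
$$

Since $\partial\phi/\partial(\operatorname{Re}\zeta)=\sin s_*\asymp1$, they fill a fixed fraction of $\mathcal B_\varrho$ for large $K$. By (19), they have $\mu$-measure at least $c$.

Choose $\Delta_0$ small. By induction, (20) and (22) show that $\xi_{jK}\in\mathcal B_{2\varrho}$ and that the sine stays above $1/2$ for all $j\le n$. By (23), each full period then increases $|\xi|^2$ by at least $\gamma\eta^{3/2}$. The final incomplete period changes it by $O(\gamma\eta^{3/2})$. Therefore

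$$
H\circ\psi^N-H\ge\Delta/2-C\Delta/n-C\eta^2\ge\Delta/4
$$

if $C_0$ is large.

By volume preservation, the left side of (17) equals

$$
1-\tfrac12\,\mathbb E_\mu\big(1-e^{-(H\circ\psi^N-H)/2}\big)^2,
$$

which is at most $1-c\Delta^2$. ∎

#### 3.2.2 Proof of Theorem 3.6

In all cases, the first coordinate $f=q^{(1)}$ has law $\mathcal N(0,\kappa)$ and is independent of the others. Its stationary mean squared jump with $N$ steps is

$$
\mathcal J_N=\int(f\circ\psi^N-f)^2\min\{\mu,\mu\circ\psi^N\}\,dz .
$$

*Step 1: reduction to jumps.* Let $\rho=\pi(\cdot\mid f>0)$ and suppose that $\mathrm{TV}(\rho P^t,\pi)\le1/4$. The stationary chain then moves from $\{f>0\}$ to $\{f<0\}$ in $t$ transitions with probability at least $1/8$. Since $\pi(0<f<\sqrt\kappa/8)\le1/20$, its mean squared displacement is at least $c\kappa$.

Reversibility and the inequality $1-x^t\le t(1-x)$ on $[-1,1]$ give

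$$
c\kappa\le2\langle f,(1-P^t)f\rangle\le t\sum_N\nu(N)\mathcal J_N\le t\,\mathbb E_\nu N\ \sup_{N\ge1}\frac{\mathcal J_N}N . \tag{24}
$$

Bound the minimum in $\mathcal J_N$ by the geometric mean. The integral then factors over the blocks. Each factor other than the first has the form of the left side of (17), and is at most $1$.

By Cauchy–Schwarz and volume preservation, the first factor is at most $4(\mathbb E_\pi f^4)^{1/2}\lesssim\kappa$. For $h\le4$, we also have

$$
f\circ\psi^N=\cos(N\vartheta)\,q^{(1)}+\frac{h\sin(N\vartheta)}{\sin\vartheta}\,p^{(1)},\qquad2\sin(\vartheta/2)=\frac h{\sqrt\kappa}.
$$

In this case, the first factor is also at most $(\mathbb E_\mu(f\circ\psi^N-f)^4)^{1/2}\lesssim N^2h^2$.

*Step 2: the case $h>4$.* Let the other $d-1$ coordinates be standard Gaussian. On each of them, leapfrog is a matrix with determinant $1$ and trace $2-h^2$. Its factor equals $2/(s+s^{-1})$, where $s$ is the norm of the $N$-th power of this matrix.

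For $N\ge1$, this norm is at least the spectral radius, so the factor is at most $2/(h^2-2)\le1/7$. Thus $\mathcal J_N\lesssim\kappa\,7^{1-d}\lesssim1$, and (24) gives a cost of at least $c\kappa$.

*Step 3: the case $h\le4$.* Use the resonant target with $\bar\gamma=\gamma_0$. Enlarge $K_0$ so that $C_0\eta^2\le\gamma_0\eta^{3/2}\le\Delta_0/2$. We have $\eta\asymp h\asymp1/K$ and $m\asymp d/\log\kappa$, so $m$ exceeds a large multiple of $\log\kappa$.

Let $N\le\kappa$ and $n=\lfloor N/K\rfloor\ge C_0$. Choose the least $j\ge0$ with $\Delta=2^{-j}\gamma_0\eta^{3/2}n\le\Delta_0$. Then $j\le J$ and

$$
\Delta\ge\min\{\gamma_0\eta^{3/2}n,\ \Delta_0/2\}.
$$

Lemma 3.7 applies to the $m$ blocks with this amplitude, and their factors multiply to at most $e^{-cm\Delta^2}$. This is at most $1/\kappa$ once

$$
N\ge N_*:=\frac Ch\Big(1+\sqrt{\frac{\log\kappa}{mh^3}}\Big).
$$

Hence $\mathcal J_N/N\lesssim1$ for $N_*\le N\le\kappa$. The same holds for $N>\kappa$, because $\mathcal J_N\lesssim\kappa$.

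For $N<N_*$, we use $\min\{a,b\}\le a^{2/3}b^{1/3}$ to get

$$
\frac{\mathcal J_N}N\lesssim\min\{N_*h^2,\ h\sqrt\kappa\}\lesssim1+\min\Big\{\sqrt{\frac{\log\kappa}{mh}},\ h\sqrt\kappa\Big\}\le1+\kappa^{1/6}\Big(\frac{\log\kappa}m\Big)^{1/3}.
$$

Inserting this into (24) proves the first claim.

*Step 4: smoother targets.* The Gaussian of Step 2 satisfies all the derivative bounds, so let $h\le4$. Take $\bar\gamma=c_r\eta^{r-2}$ with $c_r$ small. Then the derivatives of orders $2,\dots,r$ of the resonant target have operator norm at most $1$.

For $C_rh^{-r-1/2}\le N\le\kappa$, one of the amplitudes gives $\Delta\in(\Delta_0/2,\Delta_0]$. Step 3 therefore applies with $N_*=C_rh^{-r-1/2}$ and yields

$$
\sup_{N\ge1}\frac{\mathcal J_N}N\le C_r\big(1+\min\{h^{3/2-r},\ h\sqrt\kappa\}\big)\le C_r\,\kappa^{\frac12-\frac1{2r-1}}.
$$

The second claim follows from (24). ∎

For $d\le\sqrt\kappa$, we have $\kappa^{3/4}\sqrt d\le\kappa^{5/6}d^{1/3}\le\kappa$. Thus Theorems 3.2 and 3.6 imply (1).

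## 4 Conclusions and outlook

The smallest $\alpha$ for which fixed-step, Metropolis-adjusted randomized HMC has worst-case warm-start cost $\kappa^\alpha\,\mathrm{poly}(d,\log\kappa)$ is $5/6$. In the range $C\log^2\kappa\le d\le\sqrt\kappa$, the accompanying dimension factor is $d^{1/3}$ up to logarithms. Both exponents come from an energy drift of order $\sqrt d\,h^{3/2}$ per unit time, which localized perturbations of a Hénon-like map of finite order can sustain.

Even with a $1$-Lipschitz Hessian, the cost can be of order $\kappa^{7/10}$ or more in polylogarithmic dimension. So the Hessian-dependent term in the upper bound of [7] cannot simply be dropped.

Three questions remain. The optimal dimension dependence for $d>\sqrt\kappa$ is not determined here. Our upper bound is polynomial in $M/\varepsilon$, and a polylogarithmic dependence would be desirable. Finally, the resonant target is tuned to a single step size, so Theorem 3.6 does not cover random or adaptive step sizes.
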